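# Identifiability of a Periodic Kernel When the Number of RBF Kernels Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian process regression, radial basis function (RBF) kernels are read as trends and a periodic kernel as a seasonal effect. We ask whether a finite design can tell the two apart when the number of RBF kernels is not fixed in advance. On a window covering a fixed fraction of the period less than one half, a periodic kernel with smoothness $s$ has exactly the Gram matrix of a sum of RBF kernels whenever the design has at most $c/s^2$ distinct distances. Conversely, $C(1+1/s^2)$ distinct distances identify all parameters, wherever the points lie. For equally spaced observations and $k\le c/s^2$ true RBF components, the sample size needed to exclude every trend-only model has order $1/s^2$, $\sqrt k/s$ or $k$, according as the window is shorter than, equal to or longer than half a period.

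**Keywords:** Completely monotone function, Gaussian process, Identifiability, Periodic kernel, Toda equation.

## 1. Introduction

Gaussian process regression (GPR) models for time series are commonly built by adding kernels, each of which stands for one effect. Kim and Lee (2021) studied two such sums on a finite design, the RBF-periodic model and the 2-RBF model. Within each model, they asked which sets of distances allow the parameters to be recovered from the Gram matrix.

The list of kernels, however, is often chosen from the data, and a selected periodic kernel is then reported as evidence of seasonality (Duvenaud et al., 2013; Saad and Walker, 2026). This raises a question between the two models. Can a seasonal effect have exactly the same distribution as a few more trends, and how many observations rule this out?

We answer this question up to constant factors. On short windows the answer is governed by the smoothness $s$ of the periodic kernel. The threshold is of order $s^{-2}$ distinct distances, and both the lower and the upper bound hold for every design. For equally spaced designs we find a transition when the window reaches half a period, and we obtain the sharp order in both $s$ and the number of true trends in all three regimes.

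Earlier identifiability results concern a fixed list of kernels. Besides Kim and Lee (2021), Chen et al. (2023) treat mixtures of Matérn kernels, and Qaqish and Li (2025) treat holomorphic kernels, including combinations of RBF and periodic kernels. These two papers use equivalence of Gaussian measures on a continuous domain, where the finite thresholds studied here do not arise. Parameter-counting results for generic experiments, such as Sontag (2002), do not apply when the number of components is unbounded. Saad and Walker (2026) discuss a different ambiguity, the transfer of a level between the seasonal and nonseasonal parts.

Our proofs use several classical tools: moment cones (Karlin and Studden, 1966), the mean value theorem of Pólya (1922), Gauss quadrature (Chihara, 1978), and the Toda equation for Hankel determinants. The induction in Lemma 2 adapts the shrinking-domain method for the Cauchy–Kovalevskaya theorem (Nishida, 1977). Interpolation by exponential sums was studied by Kammler (1977) for completely monotone functions and by Sidi (1982) for equidistant or confluent nodes. Here the function is not completely monotone, the nodes are arbitrary, and the task is to find the order at which positive interpolation breaks down.

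Section 2 states the results and Section 3 proves them. Section 4 gives two examples, and Section 5 describes what remains open.

## 2. Identifiability with an Unknown Number of RBF Kernels

### 2.1 Notation

A design consists of $n\ge2$ distinct points $x_1,\dots,x_n\in\mathbb R$. Let
$$X=\{|x_i-x_j|:1\le i,j\le n\},\qquad L=\max X .$$
As functions of the distance $x$, the two kernels are
$$K_{RBF}(x;\sigma,l)=\sigma^2e^{-x^2/l^2},\qquad K_{period}(x;\tau,s)=\tau^2\exp\Big(-\frac{2\sin^2(\pi x/p)}{s^2}\Big),$$
and $G_{RBF}$ and $G_{period}$ denote their Gram matrices. The period $p$ is known.

A *trend kernel* is $K_\mu(x)=\int e^{-\alpha x^2}d\mu(\alpha)$, where $\mu$ is a finite nonnegative measure on $[0,\infty)$. This class contains all sums and products of RBF, rational quadratic and Matérn kernels. In the *general model*, the responses are centered Gaussian with covariance matrix
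$$\Sigma(\sigma_0,\mu,\tau,s)=\sigma_0^2I+[K_\mu(x_i-x_j)]+G_{period}(\tau,s),\qquad \sigma_0,\tau\ge0,\quad s>0 .$$
The model is *trend-only* if $\tau=0$. For $k\ge1$, it is a *$(k,s)$-model* if $\tau>0$, the smoothness is $s$, and $K_\mu$ is a sum of at most $k$ RBF kernels. The RBF-periodic model has $k=1$.

### 2.2 Identifiability of the periodic component

**Theorem 1 (Imitation by RBF kernels).** *There is an absolute constant $c>0$ with the following property. If $L<p/2$ and*
$$|X|\le c\,(1-2L/p)^2s^{-2},$$
*then $G_{period}(\tau,s)$ is a sum of at most $|X|$ RBF Gram matrices.*

Under this condition any part of the seasonal variance, or all of it, can be reassigned to trends without changing the distribution of the data. Replicates on the same design cannot reveal the change.

**Theorem 2 (Identifiability in the general model).** *For $k\ge1$ and $0<\lambda<1/2$ there is $C=C(k,\lambda)$ with the following property. Suppose that $L\le\lambda p$ and*
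$$|X|\ge C(1+s^{-2}).$$
*If $(\sigma_0,\mu,\tau,s)$ is a $(k,s)$-model and $\Sigma(\sigma_0,\mu,\tau,s)=\Sigma(\sigma_0',\mu',\tau',s')$ for a general model, then $(\sigma_0',\mu',\tau',s')=(\sigma_0,\mu,\tau,s)$.*

The constant does not depend on the variances, the length scales or the positions of the points. Thus, for fixed $k$ and $\lambda$ and small $s$, the threshold for $|X|$ has order $s^{-2}$. Equal spacing gives $|X|=n$ and requires order $s^{-2}$ observations. Independent draws from a density give $|X|=1+n(n-1)/2$ almost surely and require only order $s^{-1}$.

**Theorem 3 (Transition at half a period).** *Fix $\lambda>0$, and let the design consist of $n$ equally spaced points with $L=\lambda p$. Put*
$$n_*=\begin{cases}s^{-2},&\lambda<1/2,\\ \sqrt k\,s^{-1},&\lambda=1/2,\\ k,&\lambda>1/2.\end{cases}$$
*There are $c,C>0$, depending only on $\lambda$, such that the following hold whenever $1\le k\le cs^{-2}$.*

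*(a) If $n\le cn_*$, some $(k,s)$-model has the covariance matrix of a trend-only model with finitely many RBF kernels and the same noise variance.*

*(b) If $n\ge Cn_*$, no $(k,s)$-model has the covariance matrix of any trend-only model.*

For the RBF-periodic model, the three orders are $s^{-2}$, $s^{-1}$ and $1$.

## 3. Proofs

Rescale so that $p=2\pi$, and put
$$t=x^2,\qquad T=\pi^2,\qquad u=s^{-2},\qquad \psi(t)=\cos\sqrt t,\qquad f_u=e^{u\psi},\qquad \partial=d/dt .$$
The function $\psi$ is entire, and $K_{period}=\tau^2e^{-u}f_u$. Since $\psi''(x^2)=(\sin x-x\cos x)/(4x^3)$, there is $\kappa>0$ such that
$$\kappa\le\psi''\le\kappa^{-1}\ \text{ on }[0,T+1],\qquad \psi'(T)=0. \tag{1}$$
Hence $b(t):=-u\psi'(t)$ satisfies $b(t)\ge\kappa u(T-t)$ on $[0,T]$.

A *positive sum* is a finite, possibly empty, sum $\sum w_ie^{-\alpha_it}$ with $w_i,\alpha_i>0$. These are exactly the sums of RBF kernels. Constants $c,C$ may change from line to line and are absolute unless stated otherwise.

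### 3.1 Proof of Theorem 1

We first show that the derivatives of $f_u$ at a point are those of an exponential sum with positive weights, up to an order proportional to $u$. We then pass from derivatives at one point to values at arbitrary points on its left. The first lemma is classical (Pólya, 1922).

**Lemma 1.** *Let $\mathcal D=\prod_{i=1}^r(\partial+\beta_i)$ with real $\beta_i$, and let $v$ be a smooth real function.*

*(i) If $v$ has $N>r$ zeros, then $\mathcal Dv$ has at least $N-r$ zeros in their convex hull. Zeros may be counted with or without multiplicity.*

*(ii) A nonzero element of $\ker\mathcal D$ has at most $r-1$ real zeros, counted with multiplicity. Hence Hermite interpolation from $\ker\mathcal D$ at $r$ nodes is uniquely solvable and continuous in the nodes.*

*(iii) If $v$ vanishes at distinct points $w_1,\dots,w_r$ and $t$ is another point, then $v(t)\prod(t-w_i)$ has the sign of $\mathcal Dv(\xi)$ for some $\xi$ in the convex hull of these $r+1$ points.*

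*Proof.* Rolle's theorem for $e^{\beta_it}v$, applied repeatedly, gives (i), and (ii) follows by induction on $r$. Continuity is seen by writing the interpolation conditions as divided differences.

For (iii), let $h$ solve $\mathcal Dh=1$ and vanish at the $w_i$. By (i), $h(t)\ne0$. The quotient $h(t)/\prod(t-w_i)$ is continuous in $(\beta_i)$ and equals $1/r!$ when all $\beta_i=0$, so it is always positive. Now apply (i) to $v-(v(t)/h(t))h$. ∎

For $t\in[0,T]$, define a functional on real polynomials $P(\alpha)$ by
$$\Lambda_t(P)=\frac{(P(-\partial)f_u)(t)}{f_u(t)} .$$

**Lemma 2.** *There are $c_0,C_0>0$ such that the following hold for $1\le m\le c_0u$ and $t\in[0,T]$.*

*(i) $\Lambda_t(P^2)>0$ for every nonzero $P$ of degree at most $m$.*

*(ii) The monic orthogonal polynomials $P_j$ of $\Lambda_t$, $j\le m$, satisfy $\Lambda_t(P_j^2)\ge j!(\kappa u/2)^j$. Their zeros lie within $C_0\sqrt{mu}$ of $b(t)$.*

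*Proof.* Let $H_0=1$ and $H_j=\det[f_u^{(i+i')}]_{0\le i,i'<j}$. We write $(\log h)''$ for $(h'/h)'$. As long as $H_1,\dots,H_j$ are not identically zero, Sylvester's determinant identity gives
$$a_j:=(\log H_j)''=H_{j+1}H_{j-1}/H_j^2 .$$
These meromorphic functions satisfy the Toda equation
$$a_{j+1}-2a_j+a_{j-1}=(\log a_j)'',\qquad a_0=0,\quad a_1=u\psi''.$$
Summing twice, we obtain
$$a_j=ju\psi''(1+e_j),\qquad e_j=\sum_{i=1}^{j-1}\frac{j-i}{ju}\,h_i,\qquad h_i=\frac{(\log a_i)''}{\psi''}. \tag{2}$$

Fix $\rho\in(0,1]$ such that $\psi''$ has no zero in the closed complex $\rho$-neighborhood of $[0,T]$. Let $K$ be the maximum of $(|(\log\psi'')''|+1)/|\psi''|$ there. Put
$$\Theta=768K,\qquad r_j=\sqrt{\Theta j/u},\qquad \delta_j(z)=\rho-\operatorname{dist}(z,[0,T])-r_j,$$
and $c_0=\min(1,\rho^2/(4\Theta))$. For $j\le c_0u$ we have $\delta_j\ge\rho/2$ on $[0,T]$. We claim that $e_j$ is holomorphic on $\{\delta_j>0\}$ and satisfies
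$$|e_j|\le\tfrac14,\qquad |e_j'|\le\tfrac14\delta_j^{-1/2},\qquad |e_j''|\le\tfrac14\delta_j^{-3/2}. \tag{3}$$

This holds for $e_1=0$. Suppose that it holds for all $i<j$. Then $a_i$ has no zero on $\{\delta_i>0\}$, so $H_{i+1}\not\equiv0$ and (2) is valid for $j$. Moreover,
$$|(\log(1+e_i))''|\le(\tfrac13+\tfrac19)\delta_i^{-3/2},$$
so $|h_i|\le K\delta_i^{-3/2}$. Cauchy's estimate on a disc of radius $\delta_i/2$ yields
$$|h_i^{(d)}|\le24K\delta_i^{-3/2-d},\qquad d=0,1,2 .$$
At a point where $\delta_j>0$,
$$\delta_i\ge r_j-r_i\ge\frac{\Theta(j-i)}{2ur_j},\qquad \delta_i-\delta_{i+1}\ge\frac{\Theta}{2ur_j}.$$
Multiplying these gives $(j-i)/(ju)\le4\delta_i(\delta_i-\delta_{i+1})/\Theta$. Therefore
$$|e_j^{(d)}|\le\frac18\sum_{i<j}\delta_i^{-1/2-d}(\delta_i-\delta_{i+1})\le\frac18\int_{\delta_j}^1\delta^{-1/2-d}\,d\delta,$$
which proves (3).

On $[0,T]$ we now have $\frac34ju\psi''\le a_j\le\frac54ju\psi''$ and $|a_j'/a_j|\le C$ for $1\le j\le m$. The leading minors $H_j/f_u^j$ of the moment matrix of $\Lambda_t$ are thus positive for $j\le m+1$, which proves (i).

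The standard determinant formulas give $\Lambda_t(P_j^2)=a_1\cdots a_j$ and
$$P_{j+1}=(\alpha-b_j)P_j-a_jP_{j-1},\qquad b_j=-(\log(H_{j+1}/H_j))' .$$
Here $b_0=b(t)$ and $b_j-b_{j-1}=-a_j'/a_j$, so $|b_j-b(t)|\le Cj$. The zeros of $P_j$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal $b_0,\dots,b_{j-1}$ and off-diagonal $\sqrt{a_1},\dots,\sqrt{a_{j-1}}$. They lie within $Cm+C\sqrt{mu}$ of $b(t)$. Since $m\le u$, (ii) follows. ∎

By (i), $\Lambda_t$ has a Gauss rule with $m$ nodes. Its nodes are the zeros of $P_m$, its weights are positive with sum one, and it is exact in degrees below $2m$.

**Lemma 3.** *Let $F$ be $f_u$ plus a positive sum, and let $N\le c_0u$. Let $t_1<\dots<t_N$ and $y_1\le\dots\le y_N$ lie in $[0,T]$, with $t_i<y_i$ for $i<N$ and $t_N\le y_N$. Suppose that $F$ agrees with a positive sum $G$ at $y_1,\dots,y_N$, counted with multiplicity. Then $F$ agrees at $t_1,\dots,t_N$ with a positive sum of at most $N$ terms.*

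*Proof.* Identify a function with its vector of values at the $t_i$, and let $\mathcal C\subset\mathbb R^N$ be the convex cone of positive sums. Its closure is generated by the compact curve
$$\gamma(\alpha)=(e^{-\alpha(t_i-t_1)})_{i\le N},\qquad 0\le\alpha\le\infty .$$
By Carathéodory's theorem, it suffices to show that $F$ is interior to $\mathcal C$.

The vector $1/(1+t)=\int_0^\infty e^{-\alpha t}e^{-\alpha}d\alpha$ is interior, because every nonzero functional that is nonnegative on $\gamma$ is positive on it. If $F$ is not interior, then $F_\omega=F+\omega/(1+t)$ is a boundary point for some $\omega\ge0$. Let $\ell$ be a supporting functional there. Then $\ell\circ\gamma\ge0$, and $F_\omega$ is a positive combination of vectors $\gamma(\alpha)$ with $\ell(\gamma(\alpha))=0$.

If $\gamma(\infty)=(1,0,\dots,0)$ occurs in this combination, the first coefficient of $\ell$ is zero, and we discard $t_1$. Let $N'$ be the number of remaining points. At these points $F_\omega$ agrees with an exponential sum $g$ whose exponents are $\alpha_1,\dots,\alpha_q>0$ and possibly $0$. By Lemma 1(ii), $\ell\circ\gamma$ has at most $N'-1$ real zeros, and each $\alpha_j$ is at least a double zero. Put $\mathcal D_0=\prod_j(\partial+\alpha_j)^2$. Lemma 2(i) gives
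$$\mathcal D_0F_\omega>0,\qquad \partial^2\mathcal D_0F_\omega>0\qquad\text{on }[0,T]. \tag{4}$$

*Case I. The exponent $0$ does not occur.* Then $2q<N'$ and $\mathcal D_0g=0$. By Lemma 1(i), $\mathcal D_0F_\omega$ has a zero, contrary to (4).

*Case II. The exponent $0$ occurs.* Then $r=2q+1<N'$. Let $\mathcal D=\partial\mathcal D_0$. For $Z\in[0,T]^{r+1}$, let $g_Z\in\ker\partial\mathcal D$ interpolate $F_\omega$ at $Z$, and let $\phi(Z)$ be the constant $\mathcal Dg_Z$.

We show that $\phi$ increases in each argument. Let $Z=W\cup\{z\}$ and $Z'=W\cup\{z'\}$, where $z<z'$ and all points are distinct. The function $v=g_{Z'}-g_Z$ vanishes on $W$, and $v(z')=(F_\omega-g_Z)(z')$. By (4) and Lemma 1(iii) for $\partial\mathcal D$,
$$v(z')\prod_{w\in W}(z'-w)>0 .$$
Lemma 1(iii) for $\mathcal D$ now gives $\phi(Z')>\phi(Z)$. By continuity, the weak inequality holds without distinctness.

Take for $Z$ any $r+1$ of the remaining $t_i$, and for $Y$ the corresponding $y_i$. Then $g_Z=g$, so $\phi(Z)=0$. Since $r+1\ge2$, one of these points has $t_i<y_i$. Moving it slightly to the right, and then moving all points to $Y$, gives $\phi(Y)>0$.

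On the other hand, $g_Y$ interpolates $G_\omega=G+\omega/(1+t)$ at $Y$. By Lemma 1(i), $\phi(Y)=\mathcal DG_\omega(\xi)$ for some $\xi$. This is nonpositive, because $\mathcal De^{-\alpha t}\le0$ for $\alpha\ge0$, a contradiction. ∎

To prove Theorem 1, put $y=L^2$, and let $(\alpha_i,w_i)$ be the Gauss rule of $\Lambda_y$ with $N\le c_0u$ nodes. The function
$$G(t)=f_u(y)\sum_i w_ie^{-\alpha_i(t-y)}$$
agrees with $f_u$ at $y$ with multiplicity at least $N$. Since $T-y\ge T(1-2L/p)$, Lemma 2(ii) gives
$$\alpha_i\ge\kappa Tu(1-2L/p)-C_0\sqrt{Nu}.$$
This is positive if $N\le c(1-2L/p)^2u$. Lemma 3 with all $y_i=y$ shows that
$$f_u\text{ agrees with a positive sum at any }N\le c(1-2L/p)^2u\text{ points of }[0,L^2], \tag{5}$$
using at most $N$ terms. Taking the squares of the elements of $X$ proves Theorem 1. ∎

### 3.2 Proof of Theorem 2

Let $\mathcal G_k$ be the class of functions
$$g(t)=\int e^{-\alpha t}d\mu(\alpha)-\sum_{a=1}^kw_ae^{-\alpha_at},\qquad \alpha_a\ge0,\quad w_a\in\mathbb R,$$
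with $\mu$ as in Section 2.1. They are holomorphic for $\operatorname{Re}t>0$. We show that such a function cannot grow quickly to the right of its interpolation nodes, while it must stay close to any entire function that it interpolates many times.

**Lemma 4.** *Let $f$ be entire and real on $\mathbb R$. Let $y,r>0$ and $M(\rho)=\max_{|z-y|\le\rho r}|f(z)|$. Suppose that $f$ agrees with $g\in\mathcal G_k$ at $N=2k+1+\nu$ distinct positive points of $[y-r,y]$, where $\nu\ge0$. If $R\ge1$, $|z-y|\le Rr$ and $|\arg(z-y)|\le\pi/3$, then*
$$|g(z)|\le e^{7Rk}M(2),\qquad |f(z)-g(z)|\le e^{7Rk}2^{-\nu}M(6R).$$

*Proof.* Make the affine change of variable that sends $[y-r,y]$ to $[-1,0]$, rescaling the exponents accordingly. Let $m=2k$, and let $\beta_1,\dots,\beta_m$ list each $\alpha_a$ twice. For a function $h$, put
$$h_0=h,\qquad h_j=\frac{(\partial+\beta_j)h_{j-1}}{m+\beta_j}.$$
Cauchy's estimate, with a loss of radius $1/m$ at each step, gives $|f_j|\le M(\rho+1)$ on the disc of radius $\rho$. Write $F=f_m$ and $G=g_m$. The function $G$ is the Laplace transform of a nonnegative measure.

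Apply Rolle's theorem $m$ times, and let $\xi_j$ be the largest point selected at stage $j$. Then
$$0\ge\xi_0\ge\dots\ge\xi_m\ge-1,\qquad f_j(\xi_j)=g_j(\xi_j),$$
and $F=G$ at points $t_0<\dots<t_\nu=\xi_m$. Let $\Gamma$ be the polygonal path from $-1$ through $0$ to $z$, and let $\Gamma_j$ be its part from $\xi_j$ onward.

Let $w\in\Gamma_m$. Since $\operatorname{Re}w\ge t_\nu$, we have $|G(w)|\le G(t_\nu)\le M(2)$. Also $|G^{(\nu)}(\zeta)|\le(-1)^\nu G^{(\nu)}(\operatorname{Re}\zeta)$, and the right side is nonincreasing in $\operatorname{Re}\zeta$. The Hermite–Genocchi integral formula for divided differences therefore gives
$$|G[w,t_1,\dots,t_\nu]|\le|G[t_0,\dots,t_\nu]|=|F[t_0,\dots,t_\nu]| .$$
By Cauchy's estimate, every divided difference of $F$ of order $\nu$ with nodes in the disc of radius $R$ has modulus at most $(4R)^{-\nu}M(6R)$. Hence
$$|F(w)-G(w)|=|(F-G)[w,t_1,\dots,t_\nu]|\prod_{i=1}^\nu|w-t_i|\le2^{1-\nu}M(6R).$$

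It remains to integrate back. For $w\in\Gamma_{j-1}\subset\Gamma_j$,
$$h_{j-1}(w)=e^{-\beta_j(w-\xi_{j-1})}h_{j-1}(\xi_{j-1})+(m+\beta_j)\int_{\xi_{j-1}}^we^{-\beta_j(w-\zeta)}h_j(\zeta)\,d\zeta .$$
Let $\sigma\in[0,R+1]$ denote arc length on $\Gamma$, and put $U_j=\sup_{\Gamma_j}e^{-m\sigma}|h_j|$. The real part increases along $\Gamma$ at rate at least $1/2$, so
$$U_{j-1}\le|h_{j-1}(\xi_{j-1})|+\frac{m+\beta_j}{m+\beta_j/2}U_j\le|h_{j-1}(\xi_{j-1})|+2U_j .$$
For $h=g$, the initial values have modulus at most $M(2)$, so $U_0\le2^{m+1}M(2)$. For $h=f-g$ they vanish, so $U_0\le2^{m+1-\nu}M(6R)$. Finally, $2^{m+1}e^{m(R+1)}\le e^{7Rk}$. ∎

For nodes in $(0,T]$ we use the following configuration. Let $\varrho$ be a positive multiple of $2\pi$, and put
$$y=r=\varrho^2,\quad R=46,\quad B=\cosh(\sqrt3\varrho),\quad A=\cosh2\varrho,\quad A'=\cosh17\varrho. \tag{6}$$
For $\eta\in[2\varrho,3\varrho]$, the point $z=(6\varrho+i\eta)^2$ satisfies
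$$\operatorname{Re}(z-y)\ge26r,\qquad 0<\operatorname{Im}z\le36r,\qquad |z-y|\le46r.$$
It is thus admissible in Lemma 4. Since $\psi(z)=\cosh\eta$, both $A$ and $2A$ are values of $\psi$ at admissible points. Since $|\psi(t)|\le\cosh\sqrt{|t|}$, we have $|\psi|\le B$ on $|t-y|\le2r$ and $|\psi|\le A'$ on $|t-y|\le6Rr$.

**Lemma 5.** *Let $V\ge1$ and $u,v\in(0,V]$. Suppose that $E(w)=ae^{uw}-a'e^{vw}$, with $a,a'\ge0$, is not identically zero. Then $E\circ\psi$ agrees with an element of $\mathcal G_k$ at no more than $C_kV$ points of $(0,T]$, where $C_k$ depends only on $k$.*

*Proof.* Put $d_j=au^j-a'v^j$ and
$$E_0(w)=E(w)-E(0)=\sum_{j\ge1}d_j\frac{w^j}{j!},\qquad \widehat E(w)=\sum_{j\ge1}|d_j|\frac{w^j}{j!}.$$
The $d_j$ are not all zero, and they change sign at most once. We first show that
$$\widehat E(A)\le5\max(|E_0(A)|,|E_0(2A)|). \tag{7}$$
For this purpose we may change the overall sign and assume that $d_j\ge0$ for $1\le j\le j_0$ and $d_j\le0$ for $j>j_0$, where $j_0\ge0$. Split the series accordingly as $E_0(A)=P-Q$. Then $E_0(2A)\le2^{j_0}(P-2Q)$, so $Q\le|E_0(A)|+|E_0(2A)|$. Since $\widehat E(A)=E_0(A)+2Q$, (7) follows.

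Suppose that there are $N=2k+3+\nu$ points of agreement, with $\nu\ge0$. At these points $E_0\circ\psi$ agrees with an element of $\mathcal G_{k+1}$. Put $K=e^{322(k+1)}$, and choose $\varrho$ in (6), depending only on $k$, so that $B/A\le1/(10K)$. Lemma 4 and (7) give
$$\widehat E(A)\le5K\big(\widehat E(B)+2^{-\nu}\widehat E(A')\big).$$
Because $\widehat E(B)\le(B/A)\widehat E(A)$, it follows that $2^\nu\le10K\widehat E(A')/\widehat E(A)$.

The recurrence $d_{j+2}=(u+v)d_{j+1}-uvd_j$ gives
$$|d_j|\le\max(|d_1|,|d_2|)(3V)^j\le2\widehat E(A)(3V)^j .$$
Thus $2^\nu\le20Ke^{3VA'}$, which proves the lemma. ∎

Now suppose that the two covariance matrices in Theorem 2 are equal. Put $v=(s')^{-2}$, $a=\tau^2e^{-u}>0$ and $a'=(\tau')^2e^{-v}$. The off-diagonal entries give
$$af_u(t)-a'f_v(t)=g(t):=\int e^{-\alpha t}d(\mu'-\mu)(\alpha) \tag{8}$$
at the $|X|-1$ positive squared distances, and $g\in\mathcal G_k$.

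Let $N_0=\lfloor C_k(1+u)\rfloor+1$, and take $C$ large enough that $|X|-1\ge N_0$. Suppose that $N_0\le c(1-2\lambda)^2v$. By (5), $f_v$ then agrees with a positive sum at $N_0$ of these points. By (8), $af_u$ agrees there with an element of $\mathcal G_k$. This contradicts Lemma 5 for $E(w)=ae^{uw}$ and $V=1+u$.

Hence $1$, $u$ and $v$ are all at most $V=C'(k,\lambda)(1+u)$. If $|X|-1>C_kV$, then Lemma 5 and (8) force $ae^{uw}\equiv a'e^{vw}$. Therefore $s'=s$ and $\tau'=\tau$.

For $C$ large, $g$ now has at least $2k+1$ positive zeros. Lemma 1(i), with the operator $\prod_a(\partial+\alpha_a)^2$ formed from the atoms of $\mu$, gives some $\xi>0$ such that
$$\int\prod_a(\alpha-\alpha_a)^2e^{-\alpha\xi}d\mu'(\alpha)=0 .$$
So $\mu'$ is supported on those atoms, and Lemma 1(ii) gives $\mu'=\mu$. The diagonal entries then give $\sigma_0'=\sigma_0$. ∎

### 3.3 Proof of Theorem 3

The lower bound at $\lambda=1/2$ needs one more construction, because $b(T)=0$ and the Gauss nodes at $T$ need not be positive. We use the $k$ true trends at $T$, and join them to Gauss rules at well-separated points further left.

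**Lemma 6.** *There is an absolute constant $Q_0$ with the following property. Let $1\le k\le c_0u$, $r=\sqrt{k/u}$ and $Q\ge Q_0$. Let $y_j=T-jQr\in[0,T]$ for $0\le j\le J$. Then there is a positive sum $g_0$ of at most $k$ terms such that $f_u+g_0$ agrees with a positive sum at every $y_j$ with multiplicity $k$.*

*Proof.* Put
$$D_j=\{|t-y_j|\le r\},\qquad \ell_j(t)=f_u(y_j)e^{-b(y_j)(t-y_j)}.$$
Consider functions that are continuous on $D_j$, holomorphic inside and real on the real axis, with the norm $\|v\|_j=\sup_{D_j}|v/\ell_j|$. Since $r\le1$ and $ur^2=k$, Taylor's formula gives $\|f_u\|_j\le e^{Ck}$.

For $j\ge1$, let $(\alpha_i,w_i)$ be the Gauss rule of $\Lambda_{y_j}$ with $k$ nodes. These nodes are positive if $\kappa Q>C_0$, since $b(y_j)\ge\kappa Q\sqrt{ku}$. Let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials of $\Lambda_{y_j}$, and define
$$\theta_{ji}(v)=\sum_{d<k}p_d(\alpha_i)\,(p_d(-\partial)v)(y_j),\qquad S_jv(t)=\sum_iw_i\theta_{ji}(v)e^{-\alpha_i(t-y_j)} .$$
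By exactness of the rule and orthonormality, $S_jv$ agrees with $v$ at $y_j$ with multiplicity $k$. Also $\theta_{ji}(f_u)=f_u(y_j)$.

Factor $p_d$ over its zeros $\zeta$, and use $(-\partial-\zeta)(\ell_jh)=\ell_j\,(b(y_j)-\zeta-\partial)h$. Apply Cauchy's estimate with a loss of radius $r/k$ for each factor, noting that $k/r=\sqrt{ku}$. Lemma 2(ii) then shows that, for $v\ne0$,
$$|p_d(\alpha_i)|,\ \ \frac{|(p_d(-\partial)v)(y_j)|}{f_u(y_j)\|v\|_j}\ \le\ \frac{(C\sqrt{ku})^d}{\sqrt{d!(\kappa u/2)^d}}\le e^{Ck}.$$
Consequently,
$$|\theta_{ji}(v)|\le e^{Ck}f_u(y_j)\|v\|_j, \tag{9}$$
$$|S_jv(t)|\le e^{Ck(1+|t-y_j|/r)}|\ell_j(t)|\,\|v\|_j\qquad(|t|\le T+1). \tag{10}$$

For $j=0$, the function $\ell_0$ is constant. Let $S_0v$ be the combination of $e^{-\varepsilon t},\dots,e^{-k\varepsilon t}$ that agrees with $v$ at $T$ with multiplicity $k$. Their span has the basis
$$e^{-\varepsilon t}\big((1-e^{-\varepsilon(t-T)})/\varepsilon\big)^d,\qquad 0\le d<k.$$
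So, as $\varepsilon\downarrow0$, $S_0v$ tends to the Taylor polynomial of $v$, uniformly for $\|v\|_0\le1$ and $|t|\le T+1$. This polynomial is bounded by $|\ell_0|\,\|v\|_0\sum_{d<k}(|t-T|/r)^d$. Fix $\varepsilon>0$ small enough that (10) also holds for $j=0$.

For $i\ne j$, put $q=Q|i-j|$. By (1),
$$\frac{\ell_j(y_i)}{f_u(y_i)}\le e^{-\kappa kq^2/2},\qquad |b(y_i)-b(y_j)|\,r\le\frac{kq}{\kappa}.$$
Together with (10), this gives
$$\|S_jv\|_i\le\exp\{k(-\kappa q^2/2+Cq+C)\}\|v\|_j .$$
If $Q_0$ is large, the sum of these factors over $j\ne i$ is at most $e^{-Qk}\le1/2$. A Neumann series in the norm $\max_i\|\cdot\|_i$ therefore solves the system
$$v_i+\sum_{j\ne i}S_jv_j=f_u\quad\text{on }D_i,\qquad 0\le i\le J,$$
with $\|v_i-f_u\|_i\le2e^{(C-Q)k}$. By (9), enlarging $Q_0$ makes $\theta_{ji}(v_j)>0$ for all $j\ge1$ and all $i$.

Thus $\sum_jS_jv_j$ agrees with $f_u$ at every $y_i$ with multiplicity $k$, and all its exponents are positive. Only the $k$ terms of $S_0v_0$ can have negative coefficients. Moving those negative terms to the other side gives $g_0$. ∎

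We now treat the three regimes. In part (b), equality with a trend-only model means that $f_u$ agrees with some $g\in\mathcal G_k$ at all positive squared distances. We use the following consequence of Lemma 4:
$$|f(z)|\ge2e^{7Rk}M(2)>0\quad\Longrightarrow\quad2^{N-2k-1}\le2e^{7Rk}\frac{M(6R)}{|f(z)|}. \tag{11}$$
The conclusion is trivial if $N\le2k$.

*Case I. $\lambda<1/2$.* Part (a) follows from Theorem 1. For (b), use (6) with $\varrho=2\pi$, $f=f_u$ and $\psi(z)=A$. Then
$$f(z)=e^{uA},\qquad M(2)\le e^{uB},\qquad M(6R)\le e^{uA'}.$$
If $k\le cu$, (11) applies and gives $n\le Cu$.

*Case II. $\lambda=1/2$.* For (a), list the squared distances in decreasing order as $T(1-d/(n-1))^2$, $0\le d<n$. Assign to the one with index $d$ the point $y_{\lfloor d/k\rfloor}$, where $y_j=T-jkT/n$. Each $y_j$ is used at most $k$ times, and for $d\ge1$,
$$T\Big(1-\frac d{n-1}\Big)^2<T-\frac{dT}n\le y_{\lfloor d/k\rfloor}.$$
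The spacing of the $y_j$ is $Q\sqrt{k/u}$ with $Q=T\sqrt{ku}/n$. If $k\le cu$ and $n\le c\sqrt{ku}$ with $c$ small, then $Q\ge Q_0$ and $k,n\le c_0u$. By Lemmas 6 and 3, $f_u+g_0$ agrees with a positive sum at all squared distances. This proves (a).

For (b), take $y=T$ and $f=f_u/f_u(T)$. Choose $C_1$ with $|\psi(z)-\psi(T)|\le C_1|z-T|^2$ for $|z-T|\le1$. Fix $R\ge1$ with $\kappa R^2/2\ge4C_1+1$, and put
$$r=\sqrt{8Rk/u},\qquad z=T+Rr.$$
If $k\le cu$, then $6Rr\le1$. By (1),
$$f(z)\ge e^{ur^2}M(2)\ge2e^{7Rk}M(2),\qquad f(z)\ge1,\qquad M(6R)\le e^{Ck}.$$
By (11), at most $Ck$ squared distances lie in $[T-r,T]$. This interval contains the square of every distance within $r/(2\pi)$ of $\pi$, and there are at least $r(n-1)/(2\pi^2)$ such distances. Hence $n\le1+Ck/r\le C\sqrt{ku}$.

*Case III. $\lambda>1/2$.* Constants may now depend on $\lambda$. For (a), let $n\le k$. By Lemma 1(ii), $f_u$ can be interpolated at the $n$ squared distances by a signed sum of $n$ RBF kernels. Moving its negative terms to the other side proves (a).

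For (b), put
$$h=\frac{\min(L,2\pi)-\pi}{3},\qquad y=(\pi+h)^2,\qquad r=y-T.$$
If $n\ge Ck$, the mesh is at most $h/(6k)$. We can then choose $2k+1$ distances in $[\pi,\pi+h]$ with gaps at least $h/(6k)$, so that their squares have gaps at least $h/k$. We can also choose a distance $x\in[\pi+2h,\pi+3h]$.

Let $P$ be the polynomial of degree at most $2k$ that interpolates $f_u$ at these $2k+1$ squares. Since $f_u$ increases on $[T,4T]$, Lagrange's formula gives, for $|t-y|\le2r$,
$$|P(t)|\le f_u(y)\sum_{i=0}^{2k}\frac{(3rk/h)^{2k}}{i!(2k-i)!}\le(3er/h)^{2k}f_u(y).$$
Apply the first bound of Lemma 4 to $P$ and $g$, with $R=4T/r$. It yields $f_u(x^2)=g(x^2)\le e^{Ck}f_u(y)$. But
$$f_u(x^2)/f_u(y)\ge\exp\{u(\cos(\pi+2h)-\cos(\pi+h))\},$$
which is a contradiction when $k\le cu$. ∎

## 4. Numerical Examples

### 4.1 A periodic kernel equal to a 2-RBF kernel

Take the design $\{0,1,2,3\}$, with $p=6$, $\tau=1$ and $s^{-2}=\log16$. At the distances $0,1,2,3$ the periodic kernel equals $1,\frac14,\frac1{64},\frac1{256}$. We match it with $w_1q_1^{x^2}+w_2q_2^{x^2}$.

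For $q_2\in[0.78,0.80]$, the equations at $x=3,0,1$ give
$$w_2=\frac1{256q_2^9},\qquad w_1=1-w_2,\qquad q_1=\frac{1/4-w_2q_2}{w_1},$$
all in $(0,1)$. The resulting value at $x=2$ is about $0.0162$ for $q_2=0.78$ and $0.0148$ for $q_2=0.80$, so it equals $1/64$ at some point in between. This gives the exact identity
$$G_{period}(1,s)=G_{RBF}(\sigma_1,l_1)+G_{RBF}(\sigma_2,l_2),$$
with
$$\sigma_1\approx0.9832,\qquad l_1\approx0.8267,\qquad \sigma_2\approx0.1825,\qquad l_2\approx2.0491 .$$
Since $|X|=4$, Theorem 2 of Kim and Lee (2021) shows that these parameters are unique within the 2-RBF model. A purely seasonal process is therefore reported as a uniquely determined pair of short-term and long-term trends.

### 4.2 A trend that hides a full period

Take the design $\{0,1,2\}$, with $p=2$ and $s^2=2/\log2$. The periodic kernel with $\tau=1$ has the values $1,\frac12,1$. These are not monotone, so no trend kernel matches them. After one RBF kernel is added, however,
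$$43\,(1/2)^{x^2}+5K_{period}(x;1,s)=24\,(1/4)^{x^2}+24\,(3/4)^{x^2},\qquad x=0,1,2 .$$
The RBF-periodic model on the left and the 2-RBF model on the right share the Gram matrix
$$\begin{pmatrix}48&24&123/16\\24&48&24\\123/16&24&48\end{pmatrix}.$$

This design also meets the hypothesis of Theorem 1 of Kim and Lee (2021), although its three distinct entries cannot determine four continuous parameters. That statement therefore needs an additional condition on the design. It is not used in our proofs.

## 5. Discussion

When the number of trends is free, identifiability of a seasonal effect is not decided by counting parameters. On windows shorter than half a period, the required number of distinct distances grows like $s^{-2}$ for every design. For equal spacing and a fixed number of true trends, the requirement for detecting the seasonal effect falls to order $s^{-1}$ at half a period and stays bounded beyond it.

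The results concern exact equality of distributions and give no estimation rates, and the constants have not been optimized. Only Theorem 2 uses the assumption that $p$ is known. Theorem 3 decides whether a seasonal effect is present, and we have not shown that its orders suffice to identify every parameter when $\lambda\ge1/2$. The sharp order for $k$ much larger than $s^{-2}$ is also open.
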